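# Counting molecular complexes in crowded multi-color images without knowing their placement

Claude

*Autonomous unpublished manuscript*

**Two stainings can appear close together because they mark the same molecular complex, or because they accumulate in the same regions of a cell. We determine how far a single image can separate these explanations. Complexes are modeled as a Poisson process with arbitrary intensity, each having at most one particle per color and a known maximal diameter. For any number of colors, we construct a confidence interval for the abundance of complete complexes that is valid for every placement, density and internal geometry. At fixed density, its limiting length has the optimal order when a derivative of the placement is small. Consistent counting over a Denjoy–Carleman class of placements is possible exactly when the class is quasi-analytic. For chains with known labeling efficiencies, we find the minimax error in dense images up to logarithmic factors. For pairs with a known, sufficiently smooth bond law and bounded but otherwise arbitrary placement, the error in large images is determined, up to a logarithm, by the Fourier $L^1$ norm of that law.**

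Object-based colocalization analysis infers molecular linkage from spatial proximity. MultiMatch, introduced by Naas et al. [1], counts chain-like arrangements by multi-marginal optimal transport and corrects the counts for incomplete labeling. Its confidence statements account for missed particles, but not for unrelated particles that happen to be neighbors. Naas et al. name this as a limitation in dense images and argue that no method can remove it without further prior information.

The difficulty has two sources. Crowding produces chance neighbors. Their frequency also depends on how the molecules are distributed over the specimen, which is unknown and rarely uniform. In spatial statistics, the confounding of clustering with uneven intensity goes back to Bartlett [2]; see also ref. 3.

Existing approaches address the second source by assumption, or answer a different question. Colocalization tests compare the image with a homogeneous or stationary null model [4,5]. Inhomogeneous $K$-functions need the intensity or an estimate of it [6]. Limit laws for transport-based colocalization curves [7,8] describe the proximity of two distributions rather than a number of bonds. Work on broken samples and planted matchings [9–11] assumes a specified model or repeated batches. To our knowledge, no earlier confidence interval for the number of complexes is valid under arbitrary placement.

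Here we construct such an interval and establish the limits of its accuracy. The key is one-to-one stoichiometry. A complex cannot contribute two particles of the same color, whereas a crowded region can. The image therefore contains its own control experiment.

Several ingredients have precedents. Bounding a cross-correlation by autocorrelations is the classical test for non-classical light [12], and a similar statistic is used to compare discrete distributions [13]. A bias that is quadratic in the roughness of a nuisance function occurs in variance estimation [14]. Our lower bounds use pairs of priors as in ref. 15, and one of them extends the representation of the Hermite distribution as a formal Poisson–normal mixture [16].

## Results

### Unlinked particles with unknown placement

We take the maximal diameter of a complex as the unit of length. A *specimen* is an arbitrary intensity measure $\Lambda$ on complexes with at most one particle in each of $k$ channels. It may contain singlets, chains, trees or rings, and their shapes may depend on their position. We observe the colored particles in a square of side $L$, without linkage. The target $N$ is the expected number of complete complexes per unit area.

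Known labeling efficiencies $s_j$ multiply $N$ by $s_1\cdots s_k$ and are corrected by division. Abundances of partial complexes follow, up to boundary terms, by analyzing subsets of the channels and using inclusion–exclusion.

To describe accuracy, we write $A_m$ for the size of the $m$-th spatial derivatives of $\Lambda$ ("Methods" section). Thus $A_0$ bounds the particle density. A profile of height $\rho$ that varies on a length scale $\ell$ has $A_m$ of order $\rho\ell^{-m}$.

### A confidence interval for every placement

For each level $\alpha$, we construct an interval $J$ with
$$\mathbb P_\Lambda(N\in J)\ge1-\alpha\qquad\text{for every specimen }\Lambda$$
(Theorem 4). It uses no bound on the density or on the roughness.

The idea is easiest to see for two colors. Let $u_1,u_2$ be test functions, and let $c_j$ be the expected sum of $u_j$ over channel $j$. The expected sum of $u_1u_2$ over all two-color pairs is a linkage term plus the chance term $c_1c_2$. The corresponding sum over distinct pairs within channel $j$ has expectation exactly $c_j^2$. Hence the bound $|c_1c_2|\le(c_1^2+c_2^2)/2$ can be estimated without bias.

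We extend this certificate to all colors and apply it to oscillating test functions, for which smooth placement contributes little. A linear program then extrapolates the certified Fourier coefficients to frequency zero, which gives the abundance.

### The boundary of identifiability

Suppose that $A_0\le\rho$ and $A_m\le a\le\min(1,\rho)$. As $L\to\infty$, the length of $J$ is at most of order $a^2$. No estimator has a smaller order of worst-case error, even if it knows $m$, $a$ and $\rho$ (Theorem 6). The lower bound comes from two random specimens with different abundances whose images have exactly the same law.

No finite amount of smoothness therefore permits consistent counting. To locate the boundary, consider the class $A_m\le\rho M_m$ for all $m$, where $M$ is log-convex, $M_0=1$, and $M_m\ge c^m m!$ for some $c>0$. Then
$$N\text{ is uniformly consistently estimable}\quad\Longleftrightarrow\quad\sum_m M_m/M_{m+1}=\infty .$$
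This is the condition for quasi-analyticity. Whenever it holds, the same interval $J$ shrinks to a point. For analytic placement it does so at a polynomial rate. Such adaptation of a valid interval is often impossible in nonparametric problems [17].

### Chain abundances in dense images

Suppose, as in ref. 1, that every complex is a contiguous piece of one chain and that labeling efficiencies are known. If $A_0\le\rho$, $A_m\le a$ and $\rho\ge\log L$, the minimax error for complete chains is
$$\min(a^2,\rho)+\rho/L$$
up to logarithmic factors. It is attained by an interval that is valid for all chain specimens (Theorem 8).

For $a=\rho\ell^{-m}$, the error relative to $\rho$ is $\min(\rho\ell^{-2m},1)+1/L$. Up to logarithms, chains can thus be counted until about $\ell^{2m}$ particles fall within reach of each particle, and no further.

### The value of a known geometry

Knowledge of the geometry can replace smoothness. Consider pairs whose displacement has a known law $f$, independent of position, and assume only that $A_0\le\rho$, where $\rho\ge1$. Put $W=\int|\hat f|$.

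If $W=\infty$, consistent counting is possible. If $\int|\omega|^2|\hat f|<\infty$ and the image is large enough, the minimax error is
$$\min(\rho,\rho^2/W)$$
up to a logarithmic factor (Theorem 9).

For a bond of fixed length and uniform orientation, blurred at scale $\sigma$, one has $W\asymp\sigma^{-3/2}$. The error $\rho^2\sigma^{3/2}$ is then smaller than the number of chance pairs within the bond tolerance, which is of order $\rho^2\sigma$ per unit area under uniform placement.

## Discussion

These results make the identifiability problem raised in ref. 1 precise. Valid confidence statements require no prior information on placement. Accurate counts require either smooth placement, which the image itself can certify, or a sharply defined geometry. The construction does not use the chain structure, so it also covers the tree-like arrangements proposed there as future work. Coverage holds conditionally on any random environment that determines $\Lambda$.

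Limitations: The Poisson assumption and the restriction to one particle per color are essential to our argument. Excluded-volume effects and repeated detections of one fluorophore are not covered. The constants are computable but large, and we have not tested the procedure on data. Logarithmic gaps remain in Theorems 8 and 9. For general complexes with $k\ge3$, we do not show that the dependence on a growing density is optimal.

## Methods

### Specimens and roughness

Throughout, $k\ge2$, $L\ge3$ is an integer, $\Omega=[0,L)^2$, $[k]=\{1,\dots,k\}$ and $q=2\cdot k!$. Positive constants $C,c$ may change from line to line. They depend only on $k$ and $\alpha$ unless stated otherwise. Standard facts on Poisson processes can be found in ref. 18.

**Definition 1.** (Specimen). A *complex* is a non-empty set of points in $\mathbb R^2$ with distinct colors in $[k]$ and diameter at most one. Its particle of color $j$ is denoted $x_j$. It is *complete* if all colors occur.

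A *specimen* is a locally finite measure $\Lambda$ on complexes. Its *image* consists of the colored points in $\Omega$ of a Poisson process with intensity $\Lambda$. We set
$$N=L^{-2}\Lambda\{\text{complete complexes with }x_1\in\Omega\}.$$
Let $\rho_*$ be the largest expected number of particles of one color in one of the $L^2$ unit squares of $\Omega$. Then $N\le\rho_*$.

**Definition 2.** (Roughness). Suppose that $\Lambda$ is generated by an intensity $\lambda(x,\xi)\,dx\,\nu(d\xi)$. Here $x$ is a position, and the mark $\xi$ specifies the colors and their offsets from $x$. We set
$$A_m=\max_{|\beta|=m}\int\sup_x|\partial_x^\beta\lambda(x,\xi)|\,\nu(d\xi).$$
A bound on $A_m$ is understood to include the existence of such a representation. We have $\rho_*\le A_0$. Deleting channels or independently thinning particles does not increase $A_m$.

### Bounding chance coincidences by estimable polynomials

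Let $u=(u_1,\dots,u_k)$ be bounded real functions supported in $\Omega$. For $\emptyset\ne B\subseteq[k]$, put
$$c_B(u)=\int\prod_{j\in B}u_j(x_j)\,d\Lambda ,$$
where the integral runs over complexes containing all colors in $B$.

For a multi-index $n$, let $S_n(u)$ be the coefficient of $z^n$ in $\prod_v(1+z_{j(v)}u_{j(v)}(v))$. The product runs over the observed particles, and $j(v)$ is the color of $v$. The Poisson generating functional gives
$$\mathbb E S_n(u)=P_n(c(u)),\qquad P_n(c):=[z^n]\exp\Big(\sum_Bc_B\prod_{j\in B}z_j\Big). \tag{1}$$
Thus every linear combination of the $P_n$ has an unbiased estimator. Write $\mathbf 1_B$ for the indicator vector of $B$ and $\mathbf 1=\mathbf 1_{[k]}$. Define
$$d_B=c_B^2+c_B^{q/|B|},\qquad D(c)=\sum_{\emptyset\ne B\subsetneq[k]}d_B .$$
All exponents here are even integers.

**Proposition 1.** There is a linear combination $Q$ of the $P_n$ with $|n|\le q$ such that, for all real $c$,
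$$|P_{\mathbf 1}(c)-c_{[k]}|+D(c)\le Q(c)\le CD(c).$$

**Proof.** Consider a monomial $c_{B_1}\cdots c_{B_p}$ with $p\ge2$, proper subsets $B_i$, and $\sum|B_i|\le q$. Since $\sum|B_i|/q\le1\le p/2$, there are exponents $p_i\in[2,q/|B_i|]$ with $\sum1/p_i=1$. We have $|c_{B_i}|^{p_i}\le d_{B_i}$, so Young's inequality bounds the monomial by $\sum d_{B_i}$. If not all $B_i$ equal a given set $B$, rescaling the factors first improves this to
$$\varepsilon d_B+C_\varepsilon\sum_{i:B_i\ne B}d_{B_i}$$
for any $\varepsilon>0$.

For $n\ge2$, the polynomial $n!P_{n\mathbf 1_B}$ equals $c_B^n$ plus other monomials. Each of these has at least $n$ factors, indexed by subsets of $B$ of total size $n|B|$, not all equal to $B$. For proper $B$, it follows that
$$V_B:=2P_{2\mathbf 1_B}+(q/|B|)!\,P_{(q/|B|)\mathbf 1_B}$$
satisfies
$$\tfrac12d_B-C\sum_{B'\subsetneq B}d_{B'}\le V_B\le CD .$$
For a large constant $\tau$, the sum $\sum_B\tau^{k-|B|}V_B$ therefore lies between $D$ and $CD$.

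Finally, $P_{\mathbf 1}-c_{[k]}$ is a sum of monomials indexed by the non-trivial partitions of $[k]$, so its modulus is at most $CD$. A large multiple of the preceding sum serves as $Q$. □

### Estimating spatial averages

Put $R_0=(k+1)(2^{k+1}+2)$. A *probe* is a random family $u$ with $|u_j|\le1$ and supports in $[-R_0,R_0]^2$. Its randomness is auxiliary and will be averaged out. For a function $\Phi$ of $u$, write
$$\langle\Phi\rangle=L^{-2}\sum_z\mathbb E_u\,\Phi(u(\cdot-z)),$$
summing over the $z\in\mathbb Z^2$ with $z+[-R_0,R_0]^2\subset\Omega$.

For $b\ge1$, let $\hat S_b=\langle S_{\mathbf 1}(u/b)\rangle$ and $D_b=\langle D(c(u/b))\rangle$. Let $\hat Q_b$ be the unbiased estimator of $\langle Q(c(u/b))\rangle$ given by (1).

**Proposition 2.** For every specimen, every probe and all $b,T\ge1$, with probability at least $1-2T^{-2}$,
$$|\hat S_b-b^{-k}\langle c_{[k]}(u)\rangle|\le\hat Q_b+C_0E,\qquad \hat Q_b\le CD_b+C_0E,$$
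where $E=T^q(1+\rho_*/b^2)^{q^2}/L$ and $C_0$ depends only on $k$.

**Proof.** Put $\kappa=1+\rho_*/b^2$ and fix one translate of one realization of $u$. By Newton's identities, $S_n(u/b)$ is a polynomial in the power sums $p_{j,i}=\sum_{j(v)=j}(u_j(v)/b)^i$. It has total weight $|n|\le q$ when $p_{j,i}$ is given weight $i$.

The particles of one color form a Poisson process. Hence the $p$-th cumulant of $p_{j,i}$ has modulus at most $C\rho_*b^{-ip}$, which is at most $C\kappa$ if $ip\ge2$. With $c_j=c_{\{j\}}(u/b)$, the variables $p_{j,1}-c_j$ and $p_{j,i}$, $i\ge2$, therefore have $L^{2q}$ norms at most $C\kappa$.

Expand $S_n(u/b)$ in these variables. Every non-constant term has degree at most $q-1$ in the $c_j$, so
$$\operatorname{sd}(S_n(u/b))\le C\kappa^q\Big(1+\sum_j|c_j|\Big)^{q-1}\le C\kappa^q(1+D)^{1-1/q}.$$
By Minkowski's and Jensen's inequalities, this bound survives averaging over $u$, with $D$ replaced by its average.

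Translates more than $2R_0+1$ apart in the maximum norm are independent. Since $2-2/q\ge1$, both $\hat S_b$ and $\hat Q_b$ have standard deviation at most
$$C\kappa^qL^{-2}\big(L+(L^2D_b)^{1-1/q}\big).$$
By Chebyshev's and Young's inequalities, with probability at least $1-2T^{-2}$ both differ from their means by at most $D_b/2+CE$. Proposition 1 gives
$$|\mathbb E\hat S_b-b^{-k}\langle c_{[k]}\rangle|\le\mathbb E\hat Q_b-D_b,\qquad \mathbb E\hat Q_b\le CD_b .$$
Adding the deviations proves both claims. □

### Construction of the confidence interval

Let $w_j=2^{j-1}$ for $j<k$ and $w_k=1-2^{k-1}$. These weights sum to zero. Every signed sum of them over a non-empty proper subset of $[k]$ is a non-zero integer.

For a complete complex, put
$$y=2^{-k}\pi\sum_jw_jx_j^{(1)}\in[-\pi/2,\pi/2],$$
where $x^{(1)}$ denotes the first coordinate. Let $\mu_\Lambda$ be the image under $y$ of $L^{-2}\Lambda$, restricted to complete complexes with $x_1\in\Omega$. Its total mass is $N$.

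**Proposition 3.** For each integer $r\ge1$ there is a probe such that, for every specimen,
$$\Big|2^{k-1}\langle c_{[k]}\rangle-\int\cos(ry)\,d\mu_\Lambda\Big|\le C\rho_*/L. \tag{2}$$
For every translate and realization of this probe, and every proper $B$,
$$|c_B|\le e_r:=C\min_{0\le m\le r}(2^k/r)^mA_m. \tag{3}$$

**Proof.** Put $P=2^{k+1}$ and $\omega=2\pi r/P$. Let $U$ be the uniform density on an interval of length $P/r$ centered at zero.

Convolve the indicator of $[0,1)^2$ with $U^{*r}$ in the first coordinate, and call the result $\chi_1$. For $j\ge2$, define $\chi_j$ in the same way from the square $[-j(P+2),j(P+2)]^2$. Such cutoffs are classical [19]. Each $\chi_j$ equals one within distance one of the supports of the earlier ones. For particles of one complex we therefore have
$$\prod_{j\in B}\chi_j(x_j-z)=\chi_i(x_i-z),\qquad i=\min B. \tag{4}$$

Set $u_j(x)=\chi_j(x)\cos(\omega w_jx^{(1)}+\phi_j)$, with phases distributed uniformly subject to $\sum\phi_j=0$ modulo $2\pi$. The phase average of the product of all $k$ cosines is $2^{1-k}\cos(ry)$. The translates of $\chi_1$ in $\langle\cdot\rangle$ sum to a function with values in $[0,1]$. This function vanishes outside $\Omega$, and equals one on $\Omega$ except in a boundary strip of width $C$. Together with (4), this gives (2).

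For proper $B$, expand the cosines and fix the mark $\xi$. By (4), we must bound integrals of
$$\chi_i(x-z)\,e^{\mathrm in\omega x^{(1)}}$$
against a translate of $\lambda(\cdot,\xi)$, where $n$ is a non-zero integer. The function $U(t)e^{\mathrm in\omega t}$ has integral zero. It is thus the derivative of a compactly supported function of $L^1$ norm at most $2/\omega\le2^k/r$.

Multiplication by an exponential distributes over convolution. We can therefore move $m\le r$ derivatives onto $\lambda$, each at the cost of a factor $2^k/r$. Integrating over $\xi$ gives (3). □

**Definition 3.** (The interval $J$). Let $\hat\rho$ be twice the largest count of one color in a unit square of $\Omega$, plus $8\log(2/\alpha)$.

For $r\ge1$ and $b\in\{1,2,4,\dots\}$, use the probe of Proposition 3 with $T=4r(1+\log_2b)/\sqrt\alpha$. Let $\hat E$ be $E$ with $\hat\rho$ in place of $\rho_*$, and put
$$J_{r,b}=2^{k-1}b^k\big[\hat S_b-\hat Q_b-C_1\hat E,\ \hat S_b+\hat Q_b+C_1\hat E\big].$$
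The constant $C_1>C_0$ is chosen to absorb the error in (2), which is possible because $\rho_*/L\le b^kE$.

Call a non-negative measure $\mu$ on $[-\pi/2,\pi/2]$ *feasible* if its mass is at most $\hat\rho$ and
$$\int\cos(ry)\,d\mu\in J_{r,b}\qquad\text{for all }r,b.$$
Then $J$ is the set of masses of feasible measures. It is an interval because the constraints are convex.

For a density bound $\rho$, we write
$$\Delta_b=L^{-1}\Big(1+\frac{\rho+\log L}{b^2}\Big)^{q^2}(1+\log b)^q .$$

**Theorem 4.** *Part 1*: For every specimen, $\mathbb P(N\in J)\ge1-\alpha$.

*Part 2*: If $A_0\le\rho$, then with probability at least $1-\alpha-1/L$ we have $N\in J$ and, for all $m\ge0$ and all $b\in\{1,2,4,\dots\}$,
$$|J|\le C_m\,b^k\big[(A_m/b)^2+(A_m/b)^q+\Delta_b\big]. \tag{5}$$

**Proof.** *Part 1*: A Poisson variable with mean $\rho_*$ falls below $\rho_*/2$ with probability at most $e^{-\rho_*/8}$. Applied to a square and color that attain $\rho_*$, this gives $\mathbb P(\hat\rho<\rho_*)\le\alpha/2$.

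The failure probabilities in Proposition 2 sum over $r$ and $b$ to less than $\alpha/2$. Outside these events, $\mu_\Lambda$ is feasible.

*Part 2*: A Poisson tail bound gives $\hat\rho\le C(\rho+\log L)$ with probability at least $1-1/L$. On the intersection with the preceding event, Propositions 2 and 3 give
$$|J_{r,b}|\le Cb^k\big[(e_r/b)^2+(e_r/b)^q+r^q\Delta_b\big]. \tag{6}$$

There is a smooth function $\sum_{r\ge\max(m,1)}g_r\cos(ry)$ that equals one on $[-\pi/2,\pi/2]$. To obtain it, subtract from the constant one an even, smooth, periodic function that is supported off this arc and has the same cosine coefficients of order below $\max(m,1)$. This is possible because the cosines are linearly independent on $(\pi/2,\pi)$.

The masses of two feasible measures therefore differ by at most $\sum|g_r||J_{r,b}|$. For $r\ge m$ we have $e_r\le C_mA_m$, and the $g_r$ decay faster than any power. Hence (6) implies (5). □

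### Accuracy and identifiability at fixed density

For the lower bounds, a *head* is a single particle of color 1. A *tail* is a complex with colors $2,\dots,k$ in a fixed arrangement within distance $1/4$ of $x_2$, which we call its position. A complete complex joins one head to one tail. Both parts are contiguous pieces of a chain.

**Proposition 5.** Let $\varphi$ be a smooth probability density supported in the central square of side $1/4$ of $[0,1]^2$, and let $0<\varepsilon\le1$. There are two random specimens whose images have the same law for every $L$, while their abundances converge in probability to constants that differ by $c\varepsilon^2$. Both satisfy, for every $m$,
$$A_m\le C\varepsilon\max_{|\beta|=m}\sup_{x,\xi}\Big(|\partial^\beta\varphi(x)|+|\partial_x^\beta[\varphi(x)\varphi(x+\xi)]|\Big).$$

**Proof.** In one unit square, place Poisson numbers of free heads, free tails and complete complexes, with means $\theta_1-\theta_{12}$, $\theta_2-\theta_{12}$ and $\theta_{12}$. Draw all head and tail positions independently from $\varphi$.

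Given the total numbers of heads and tails, the law of the image does not depend on $\theta$. The law $p_\theta$ of these two totals has generating function
$$\exp\{\theta_1(z_1-1)+\theta_2(z_2-1)+\theta_{12}(z_1-1)(z_2-1)\}.$$
Consequently,
$$\partial_{\theta_{12}}p_\theta=\partial_{\theta_1}\partial_{\theta_2}p_\theta .$$

Fix a smooth probability density $\psi_0$ supported in $[2,3]^2\times[1,2]$, and set
$$\psi(\theta)=\varepsilon^{-4}\psi_0(\theta_1/\varepsilon,\theta_2/\varepsilon,\theta_{12}/\varepsilon^2),\qquad \eta=(\partial_{\theta_{12}}+\partial_{\theta_1}\partial_{\theta_2})\psi .$$
The three Poisson means are non-negative on the support of $\psi$. Integration by parts gives
$$\int\eta=0,\qquad\int p_\theta\,\eta=0,\qquad\int\theta_{12}\,\eta=-1 .$$

By scaling, the positive and negative parts of $\eta$ both have mass $1/(c\varepsilon^2)$ for a constant $c$. After normalization, they are two priors with the same mixture of the $p_\theta$, and their means of $\theta_{12}$ differ by $c\varepsilon^2$.

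Use either prior independently in every unit square of the plane. The law of large numbers gives the claim on abundances. The bound on $A_m$ holds because different squares have disjoint supports. □

**Theorem 6.** *Part 1*: Let $m\ge0$ and $0<a\le\min(1,\rho)$. For every specimen with $A_0\le\rho$ and $A_m\le a$, with probability at least $1-\alpha-1/L$,
$$|J|\le C_m\big(a^2+(\rho+\log L)^{q^2}/L\big).$$
Conversely, all estimators $\hat N$ satisfy
$$\liminf_{L\to\infty}\ \sup_\Lambda\ \mathbb P_\Lambda(|\hat N-N|\ge c_ma^2)\ge\tfrac12, \tag{7}$$
where the supremum runs over this class.

*Part 2*: Let $M$ be log-convex with $M_0=1$ and $M_m\ge c^mm!$ for some $c>0$. Fix $\rho>0$ and consider the class of specimens with $A_m\le\rho M_m$ for all $m$.

- If $\sum M_m/M_{m+1}=\infty$, there is a sequence $\varepsilon_L\to0$ such that $|J|\le\varepsilon_L$ with probability at least $1-\alpha-1/L$ throughout the class. If $M_m=m!\,\ell^{-m}$, one may take $\varepsilon_L=O(L^{-\gamma})$ for some $\gamma>0$.
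- If $\sum M_m/M_{m+1}<\infty$, then (7) holds on this class with a positive constant in place of $c_ma^2$.

In the first case, a uniformly consistent estimator is obtained by taking a point of $J$ and letting $\alpha$ tend to zero slowly.

**Proof.** *Part 1*: The upper bound is (5) with $b=1$. For the lower bound, apply Proposition 5 with a fixed $\varphi$ and with $\varepsilon$ a small multiple of $a$. An estimator has the same law under both priors. Under one of them, it therefore misses the limiting abundance by half the gap with probability at least $1/2$.

*Part 2*: Constants may now depend on $\rho$ and $M$. Suppose first that the series diverges, and work on the event of Theorem 4, Part 2. By (5) with $m=0$, feasible measures have bounded mass.

Let $\delta$ be the even part of the difference of two feasible measures, regarded as a measure on the circle. It has bounded total variation and is supported in $[-\pi/2,\pi/2]$. Since $e_r\le C$, inequality (6) gives
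$$|\hat\delta(r)|\le C(e_r+r^q\Delta_1),\qquad r\ge1, \tag{8}$$
where $e_r$ is now computed with $\rho M_m$ in place of $A_m$. We claim that these properties force $\hat\delta(0)\to0$ uniformly as $L\to\infty$.

Otherwise, weak compactness produces a non-zero $\delta$ on the same arc with $|\hat\delta(r)|\le Ce_r$. It has a smooth density $F$. Splitting its Fourier series at $r=m+2$ gives
$$\|F^{(m)}\|_\infty\le C(m+2)^{m+1}+C2^{k(m+2)}M_{m+2}\le C^{m+1}M_{m+2}.$$
The Denjoy–Carleman theorem [19, Theorem 1.3.8] applies to any log-convex sequence $M'$ with $\sum M'_m/M'_{m+1}=\infty$. It states that a function with derivative bounds $C^{m+1}M'_m$ is zero if it vanishes on an interval. With $M'_m=M_{m+2}$ we obtain $F=0$, a contradiction.

If $M_m=m!\,\ell^{-m}$, choosing $m$ as a small multiple of $r$ gives $e_r\le Ce^{-c_0r}$ for some $c_0>0$. For $\delta$ as in (8) and $R\ge1$, put
$$F_R(y)=\sum_{r\in\mathbb Z}\hat\delta(r)e^{-r^2/R}e^{\mathrm iry}.$$
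This is the convolution of $\delta$ with a heat kernel, so $|F_R|\le Ce^{-cR}$ on the arc $|y-\pi|\le\pi/4$. By (8), $|F_R|\le C+\Delta_1e^{CR}$ on the cylinder $|\operatorname{Im}y|\le c_0/2$. Take $R$ to be a small multiple of $\log(1/\Delta_1)$, so that the latter bound is a constant.

The two-constants theorem [20] bounds $\log|F_R|$ by the average of these two logarithmic bounds with respect to harmonic measure. Seen from real points, the harmonic measure of the arc is bounded below. Thus $|F_R|\le Ce^{-cR}$ on the whole real line, with a smaller $c$. Since $\hat\delta(0)$ is the mean of $F_R$, the polynomial rate follows.

Now suppose that the series converges. For any positive, non-increasing, summable sequence $(h_i)_{i\ge0}$, there is a smooth probability density $g$ supported in an interval of length $\sum h_i$, with $|g^{(m)}|\le2^m/(h_0\cdots h_m)$ [19, Theorem 1.3.5].

Take $h_i=\min(h_0,4M_{i-1}/M_i)$ for $i\ge1$, with $h_0$ so small that $\sum h_i\le1/4$. Then $|g^{(m)}|\le C2^{-m}M_m$. Let $\varphi$ be a translate of $g\otimes g$. Log-convexity gives $M_iM_j\le M_{i+j}$. By Leibniz's rule, the specimens of Proposition 5 then satisfy $A_m\le C\varepsilon M_m$ for all $m$. They belong to the class for small $\varepsilon$, and we conclude as in Part 1. □

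### Lower bounds in dense images

For a probability law $f$ on the unit disc, write $\hat f(\omega)=\int e^{\mathrm i\omega\cdot\xi}f(d\xi)$ and
$$W=\int|\hat f|,\qquad K=\int(1+|\omega|^2)|\hat f| .$$
Then $K\ge W\ge1$. If $K<\infty$, the law has a continuous density, which we also call $f$. For $k\ge3$, we take $f$ to be supported within radius $1/4$.

**Proposition 7.** Let $K<\infty$ and $\rho\ge1$. Suppose that
$$0<v\le c\min\Big(\rho,\frac{\rho^2}{W\log(L\rho K)}\Big)$$
for a sufficiently small constant $c$. There are two random specimens with $A_0\le\rho$ and abundances $0$ and $v$ whose images have total variation distance $O(L^{-1/2})$. They consist of heads, tails and complete complexes with head-to-tail displacement law $f$.

If $f$ is smooth and $m\ge1$ is given, they can also be chosen with $A_m\le C_{m,f}\sqrt{v\log L}$.

**Proof.** Put $\rho'=\rho/4$ and $\Omega_i=[-i,L+i]^2$. It suffices to compare the head and tail positions in $\Omega_1$, since these determine the image. Let $G_1,G_2$ be centered stationary Gaussian fields whose covariance functions have Fourier transform $v|\hat f|$.

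In the first model, couple the fields so that $\mathbb EG_1(x)G_2(x')=vf(x'-x)$. This is possible because the spectral matrix is positive semidefinite. Use free heads and tails with intensities $\rho'+G_1$ and $\rho'+G_2$.

In the second model, take the fields independent. Use complete complexes of constant density $v$, and free intensities $\rho'+G_j-v$.

For the moment, allow these intensities to be negative. A real intensity $\lambda$ defines a signed Poisson measure with generating functional $\exp\int\lambda u$ and total variation norm $\exp(2\int\lambda^-)$. After averaging over the fields, both models have generating functional
$$\exp\Big(\rho'\!\int(u_1+u_2)+\frac12\sum_{j=1}^2\operatorname{Var}\!\int G_ju_j+v\!\iint f(x'-x)u_1(x)u_2(x')\Big).$$
The two signed mixtures are therefore equal, once we know that their norms are integrable.

To control these norms, put
$$h(t)=(-t-\rho'/4)_+^2/\rho',\qquad F_j=\int_{\Omega_1}h(G_j).$$
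Since $(\rho'/2+t)^-\le h(t)$, the norms are at most $e^{2F_1+2F_2}$.

The covariance operator of $G_j$ has norm at most $v$, and $(h')^2=4h/\rho'$. Hence the squared Gaussian gradient of $F_j$ is at most $4vF_j/\rho'$. We may assume that $v\le\rho'/32$. Then $H(s)=\log\mathbb Ee^{sF_j}$ is finite for $s\le8$, because $F_j\le\int G_j^2/\rho'$.

The Gaussian logarithmic Sobolev inequality [21], $\operatorname{Ent}(e^{\Phi})\le\frac12\mathbb E|\nabla\Phi|^2e^{\Phi}$, gives
$$(H(s)/s)'\le(2v/\rho')H'(s).$$
Integrating from zero yields $H(8)\le16\,\mathbb EF_j$. With $\sigma_G^2=vW/(4\pi^2)$, the assumption on $v$ gives
$$\mathbb EF_j\le CL^2(\sigma_G^2/\rho')\exp\big(-\rho'^2/(32\sigma_G^2)\big)\le1 .$$
By the Cauchy–Schwarz inequality, the norms thus have bounded second moment in both models.

Next, $\mathbb E|G_j(x)-G_j(x')|^2\le\sigma_G^2K|x-x'|^2$. Dudley's entropy bound and Gaussian concentration [21] give
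$$\max_j\sup_{\Omega_2}|G_j|\le C\sigma_G\sqrt{\log(LK)}\le\rho'/2$$
with probability $1-O(1/L)$. For smooth $f$, the same argument bounds all derivatives up to order $m$ by $C_{m,f}\sqrt{v\log L}$.

Condition each model on this event. All intensities are then non-negative. By the second-moment bound, each mixture changes by $O(L^{-1/2})$ in total variation. Finally, multiply the fields by a smooth cutoff that equals one on $\Omega_1$ and vanishes outside $\Omega_2$. This defines specimens on the whole plane with the required bounds. □

A *chain specimen* is one in which every color set has the form $\{i,i+1,\dots,j\}$. In the next theorem, its particles are detected independently with known probabilities $s_1,\dots,s_k>0$, and $N$ refers to the specimen before this thinning.

**Theorem 8.** There is an interval with coverage at least $1-\alpha$ for every chain specimen that has the following optimality property. Let $m\ge1$ and $\rho\ge\log L$, and consider the chain specimens with $A_0\le\rho$ and $A_m\le a$.

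*Part 1*: On this class, with probability at least $1-\alpha-1/L$, its length is at most
$$C\Big(\min(a^2,\rho)+\frac{\rho\log^4(2\rho)}L\Big).$$

*Part 2*: For large $L$, every estimator has error at least
$$c\Big(\frac{\min(a^2,\rho)}{\log L}+\frac\rho L\Big)$$
with probability at least $1/3$ at some member of the class.

The constants may depend on $m$ and the labeling efficiencies.

**Proof.** *Part 1*: A piece of a chain is complete exactly when it contains colors $1$ and $k$. Apply the two-color interval, for which $q=4$, to these channels and divide by $s_1s_k$. Coverage follows from Theorem 4. If $a^2\le\rho$, use (5) with $\rho\le b^2<4\rho$. Otherwise, use $|J|\le\hat\rho\le C\rho$.

*Part 2*: Thinning cannot increase total variation distances, so we may ignore it. It suffices to prove each term of the lower bound separately. Fix a smooth $f$. The first term follows from Proposition 7 with $v=c\min(a^2,\rho)/\log L$.

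For the second term, use the same two models with $G_1=G_2=0$ and $v=c\rho'/L$. Both have $A_m=0$. On $\Omega_1$, the ratio of their generating functionals is $\exp(v\int u_1\,\mathcal Ku_2)$, where $\mathcal K$ has kernel $f(x'-x)$. Its singular values satisfy $\tau_i\le1$ and $\sum\tau_i^2\le CL^2$.

This ratio generates the Poisson chaos coefficients of the likelihood ratio. Expanding in the singular vectors, the Fock space isometry [18, Chapter 18] gives
$$1+\chi^2=\prod_i\sum_{n\ge0}(v\tau_i/\rho')^{2n}\le e^{Cc^2}.$$
For small $c$, the total variation distance is at most $1/3$. Under one of the two models, the error is then at least $v/2$ with probability at least $1/3$. □

### Known bond geometry

Let $k=2$. A specimen *has geometry* $f$ if the displacement $x_2-x_1$ of its pairs has law $f$, independently of $x_1$. Put $W_R=\int_{|\omega|\le R}|\hat f|$.

**Theorem 9.** *Part 1*: For each $R\ge1$, there is an interval contained in $[0,\hat\rho]$ that has coverage at least $1-\alpha$ for every specimen with geometry $f$. If $A_0\le\rho$ and $\rho\ge1$, then with probability at least $1-\alpha-1/L$ its length is at most
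$$C\,\frac{\rho^2}{W_R}\Big(1+\frac{R^2\log^{20}(L\rho)}L\Big).$$

*Part 2*: If $K<\infty$, $\rho\ge1$ and $L$ is large, every estimator has error at least
$$c\,\frac{\min(\rho,\rho^2/W)}{\log(L\rho K)}$$
with probability at least $1/3$ at some specimen with geometry $f$ and $A_0\le\rho$.

**Proof.** *Part 1*: Draw $\omega$ uniformly from the disc of radius $R$ and $\phi$ uniformly from $[0,2\pi]$. Use the probe
$$u_1(x)=1_{[0,1)^2}(x)\cos(\omega\cdot x+\phi),\qquad u_2(x)=1_{[-1,2]^2}(x)\cos\big(\omega\cdot x+\phi-\arg\hat f(\omega)\big).$$
Averaging over $\phi$, the displacement and $\omega$ gives
$$\langle c_{[2]}\rangle=\frac{W_R}{2\pi R^2}N',\qquad0\le N-N'\le C\rho_*/L .$$

Apply Proposition 2 for every $b\in\{1,2,4,\dots\}$, with $T=4(1+\log_2b)/\sqrt\alpha$ and with $\hat\rho$ in place of $\rho_*$. Rescale the resulting intervals, widen them by $C\hat\rho/L$, and intersect them with each other and with $[0,\hat\rho]$. Coverage follows as in Theorem 4.

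If $A_0\le\rho$, each channel has a density bounded by $\rho$. Plancherel's theorem then gives $\mathbb E_u\,c_{\{j\}}(u)^2\le C\rho^2/R^2$ for every translate. Take $\rho\le b<2\rho$. Since $|c_{\{j\}}(u/b)|\le9$, we obtain $D_b\le C/R^2$. The length is therefore at most
$$C\frac{R^2b^2}{W_R}\big(R^{-2}+\Delta_b\big)+C\frac{\rho+\log L}{L}.$$
This implies the claim, because $W_R\le\pi R^2$ and $\Delta_b\le C\log^{20}(L\rho)/L$.

*Part 2*: This follows directly from Proposition 7. □

If $W=\infty$, the choice $R=L^{1/4}$ makes the length tend to zero at fixed $\rho$. If $K<\infty$, the choice $R^2=2K/W$ gives $W_R\ge W/2$. The two parts then agree up to logarithmic factors as soon as $L\ge K\log^{20}(L\rho)$.

For a uniformly oriented bond of length $1/2$, blurred by a smooth compactly supported density $\varphi$ at a small scale $\sigma$, we have $\hat f(\omega)=J_0(|\omega|/2)\hat\varphi(\sigma\omega)$. The asymptotics of the Bessel function $J_0$ give $W\asymp\sigma^{-3/2}$.
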